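# Doubly Stochastic Simulators at Every Time Resolution: Minimax Rates and the Limits of Wasserstein Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly stochastic simulator draws a random arrival rate from a generator and passes it through a Poisson layer. We ask how much statistical accuracy the Poisson layer makes possible as time is resolved more finely, and whether Wasserstein training delivers that accuracy. We assume only that the rate is bounded. With $n$ days of data and $p$ time intervals, the minimax Wasserstein error for the interval counts is of order $(p/n)^{1/4}$ when $n^\gamma\le p\le n$ for a fixed $\gamma>0$. We also find the exponent at all coarser resolutions. For the law of the entire process in continuous time, the minimax error is $n^{-1/4}\exp\{-(3/4+o(1))\sqrt{\log n\log\log n}\}$. One simulator, trained against cosine discriminators, attains all these rates at once, including after a what-if rescaling of demand. Exact Wasserstein training does not. It is uniformly consistent for interval counts if and only if $\log p=o(\log n)$. In continuous time its worst-case error is $\exp\{-(\sqrt2+o(1))\sqrt{\log n\log\log n}\}$, as for resampling the observed days.

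## 1. Introduction

Arrivals to service systems often show more variance, and more dependence across the day, than a Poisson process allows. A standard remedy is the doubly stochastic Poisson process (DSPP), or Cox process, whose arrival rate is itself random (Avramidis et al. 2004, Oreshkin et al. 2016). Zheng, Zheng and Zhu (2020) turn this model into a simulator called DS-WGAN. A neural network generates the rates of $p$ time intervals, and a Poisson layer converts them into counts. Training aims to minimize the Wasserstein distance to the data. For fixed $p$ and a smooth density of the rates, they prove an error bound of order $n^{-1/p}(\log n)^2$.

One of their arguments for the Poisson layer is that known structure should reduce the need for data. Their bound does not show such a gain, because $n^{-1/p}$ is also the rate for arbitrary distributions on a cube. Nor can a gain appear in the exponent for fixed $p$. Light-tailed counts on a fixed lattice are already estimated at rate $n^{-1/2}$ by resampling the observed days. We therefore let the resolution increase, up to continuous time, and ask: *what does the Poisson layer make possible, and does Wasserstein training achieve it?*

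Our answer has three parts. First, we determine the minimax rates for interval counts. Consistent estimation is possible exactly when $p=o(n)$. Second, the full law of the arrival process can be learned at rate $n^{-1/4+o(1)}$, with no smoothness of the rate or of its distribution. We also identify the leading constant in the subpolynomial correction. Third, exact Wasserstein training loses this advantage, even when it searches only among correctly specified DSPP models. With $S_n=\sqrt{\log n\log\log n}$, the comparison is as follows.

| | Best possible, and attained here | Exact Wasserstein training, or resampling |
|---|---|---|
| Uniform consistency for $p$ intervals | if and only if $p=o(n)$ | if and only if $\log p=o(\log n)$ |
| Worst-case error in continuous time | $n^{-1/4}e^{-(3/4+o(1))S_n}$ | $e^{-(\sqrt2+o(1))S_n}$ |

The main difficulties are in the lower bounds. The usual local perturbations of a density need not be DSPP laws. For the minimax bounds, we encode many rate profiles by Hadamard patterns and show that days with few arrivals reveal little about them. For Wasserstein training, it is not enough to show that the empirical law is far from the truth, since projection onto the model might repair the error. We construct a wrong DSPP that fits the data better than the true one.

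Several lines of work are close to ours. Huang et al. (2026) bound the Wasserstein error of the empirical law of a point process from above and below. They also discuss Wasserstein-trained generators such as that of Xiao et al. (2017). The upper bounds in our Theorem 3 are estimates of that kind and use the dyadic method of Dudley (1969) and Fournier and Guillin (2015). The new part of that theorem is the lower bound for the trained model. Lower bounds for Poisson mixtures in fixed dimension appear in Polyanskiy and Wu (2021) and Favaro and Fortini (2026). Doss et al. (2020) treat growing dimension for Gaussian mixtures with boundedly many components.

For convex hulls of densities, Li and Barron (1999), Rakhlin et al. (2005) and Dalalyan and Sebbar (2018) obtain Kullback–Leibler rates near $n^{-1/2}$. The exponent $1/4$ in our upper bounds has the same origin. Those results do not give lower bounds for the DSPP class or its rate in continuous time. Matching a restricted discriminator to the generator is the principle of Bai et al. (2019) and Zhu et al. (2019). The latter also show that Wasserstein projection onto a Gaussian family can be slow, and Stanczuk et al. (2021) study related failures. Our cosine discriminator is a weighted, stratified form of the empirical characteristic function (Feuerverger and Mureika 1977).

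## 2. Model Setup

A day is the interval $[0,1]$. Its arrival record $\xi$ is a finite multiset of epochs, of size $|\xi|$. Write $\mathrm{Poi}(\lambda)$ for the law of a Poisson process with deterministic intensity $\lambda$. Fix a known $B>0$. Let $\mathcal C$ be the class of laws $P=\mathbb E\,\mathrm{Poi}(\lambda)$, where $\lambda$ is any jointly measurable random function with
$$0\le\lambda(t)\le B,\qquad t\in[0,1].$$
We observe independent days $\xi_1,\dots,\xi_n$ from $P\in\mathcal C$, with empirical law $\hat P_n$.

Divide the day into $p$ equal intervals. Let $\mathbf X_p(\xi)\in\mathbb N^p$ be the vector of counts, and let $P^{[p]}$ be its law. As in Zheng et al. (2020), we compare count laws in the 1-Wasserstein distance with Euclidean cost, denoted $W_{[p]}(P,Q)$. Distinct count vectors are at distance at least one, so $W_{[p]}$ dominates the total variation distance between the count laws.

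In continuous time we use the metric of Barbour and Brown (1992). Set $\rho(\xi,\zeta)=1$ if the sizes differ, and $\rho(\emptyset,\emptyset)=0$. For two records of size $k\ge1$, set
$$\rho(\{s_1,\dots,s_k\},\{t_1,\dots,t_k\})=\min_\sigma\frac1k\sum_{i=1}^k|s_i-t_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations. Let $W_{\rm ct}$ be the Wasserstein distance with cost $\rho$.

For a load factor $c>0$, the *what-if law* is $P_c=\mathbb E\,\mathrm{Poi}(c\lambda)$. It is well defined because a DSPP determines the law of its intensity measure. Thus $c=1$ is ordinary estimation, and $c=1.2$ describes a 20% increase in demand. The minimax risks are
$$R_{n,p}=\inf_{\tilde P}\sup_{P\in\mathcal C}\mathbb E\,W_{[p]}(\tilde P,P_c),\qquad 
R_n^{\rm ct}=\inf_{\tilde P}\sup_{P\in\mathcal C}\mathbb E\,W_{\rm ct}(\tilde P,P_c).$$
The infima are over all estimators based on $\xi_1,\dots,\xi_n$, whether doubly stochastic or not.

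Throughout, $B$ and $c$ are fixed, $L=\log n$, and $S_n=\sqrt{L\log L}$. The constant $C$ depends only on $B$ and $c$ and may change from line to line.

## 3. Doubly Stochastic Simulator and Two Training Objectives

Section 3.1 describes the simulator and its Wasserstein objective. Section 3.2 changes only the discriminator.

### 3.1. The Simulator and Wasserstein Training

The simulator generates an intensity and then samples a Poisson process. To isolate the statistical question, we place no size limit on the generator, so that the model is $\mathcal C$. Finite generators approximate every member of this class. Let $\mathcal C_0\subset\mathcal C$ consist of the finite mixtures of step intensities with rational weights, breakpoints and values. This countable class is dense in total variation, because $\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le\|\lambda-\lambda'\|_1$.

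For $W=W_{[p]}$ or $W=W_{\rm ct}$, call an estimator $\tilde P_n$ a *$W$-fit* if
$$W(\tilde P_n,\hat P_n)\le\inf_{Q\in\mathcal C}W(Q,\hat P_n)+n^{-1/2}.\tag{1}$$
This is the objective that DS-WGAN approximates. We do not require $\tilde P_n\in\mathcal C$. The definition therefore also covers training over any larger model, and it covers resampling, for which $\tilde P_n=\hat P_n$.

### 3.2. A Cosine Discriminator

Let $\mathcal F$ consist of the functions
$$f(\xi)=\sqrt{\frac{k!}{(8B)^k\,p}}\;\mathbb 1\{|\xi|=k\}\cos\big(\langle\mathbf t,\mathbf X_p(\xi)\rangle+b\big),\tag{2}$$
for integers $k\ge0$ and $p\ge1$, $\mathbf t\in\mathbb R^p$ and $b\in\mathbb R$. Each discriminator reads the daily total and one other linear statistic of the counts. Put $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\int f\,d(P-Q)$.

Our estimator $P_n^*$ is the first member of a fixed enumeration of $\mathcal C_0$ that satisfies
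$$d_{\mathcal F}(P_n^*,\hat P_n)\le\inf_{Q\in\mathcal C}d_{\mathcal F}(Q,\hat P_n)+n^{-1/2}.\tag{3}$$
To see that one exists, note that every $P\in\mathcal C$ satisfies
$$P(|\xi|\ge k)\le\mathbb E\binom{|\xi|}{k}\le\frac{B^k}{k!}.\tag{4}$$
Large values of $k$ thus contribute uniformly little to $d_{\mathcal F}$ on $\mathcal C$, so $\mathcal C_0$ is also dense for $d_{\mathcal F}$.

For what-if simulation, we multiply the generated intensity by $c$, which gives $(P_n^*)_c$. No retraining is needed.

## 4. Statistical Theory of the Simulator

We first state the result for interval counts. Define
$$\alpha(a)=\begin{cases}1/2,&0\le a\le2,\\[2pt] \dfrac{a+1}{4a-2},&2<a<\infty,\\[6pt] 1/4,&a=\infty.\end{cases}$$

**Theorem 1.** *(a) For all $n,p\ge1$,*
$$\sup_{P\in\mathcal C}\mathbb E\,W_{[p]}\big((P_n^*)_c,P_c\big)\le C\min\{1,(p/n)^{1/4}\}.$$
*For each $\gamma>0$ there is a constant $C_\gamma=C_\gamma(B,c)$ such that $R_{n,p}\ge C_\gamma^{-1}\min\{1,(p/n)^{1/4}\}$ whenever $n\ge C_\gamma$ and $p\ge n^\gamma$.*

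*(b) Suppose that $p=p_n\le n$ and $\log p/\log\log n\to a\in[0,\infty]$. Then $R_{n,p}$ and the worst-case risk of $(P_n^*)_c$ are both*
$$p^{1/4}\,n^{-\alpha(a)+o(1)}.$$

*Both parts also hold for the total variation distance between count laws.*

The same estimator is optimal for the entire arrival process.

**Theorem 2.** *The minimax risk $R_n^{\rm ct}$ and the worst-case risk $\sup_{P\in\mathcal C}\mathbb E\,W_{\rm ct}((P_n^*)_c,P_c)$ are both*
$$n^{-1/4}\exp\Big\{-\Big(\frac34+o(1)\Big)\sqrt{\log n\,\log\log n}\Big\}.$$

The upper bounds are proved in Appendix EC.1 and the lower bounds in Appendix EC.2.

Theorem 1 describes the cost of resolution. The exponent stays at $1/2$ up to about $(\log n)^2$ intervals. It then falls toward $1/4$ as $p$ passes through higher powers of $\log n$. Once $p$ is a power of $n$, accuracy $\varepsilon$ requires of order $p/\varepsilon^4$ days. Theorem 2 shows that the infinite-dimensional law is learned at a polynomial rate, though more slowly than the mean cumulative count, which has rate $n^{-1/2}$.

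Zheng et al. (2020) raise the problem of choosing $p$ to balance bias and variance. When arrival epochs are recorded, no such choice is needed to attain the minimax rates over $\mathcal C$. The estimator (3) depends on neither $p$ nor $c$.

**Remark 1.** If only the counts at one resolution $p$ are recorded, restrict (2) to that $p$. The proof of Theorem 1 is unchanged.

**Remark 2.** Theorem 2 holds for any ground metric $\rho'$ with $\rho/C\le\rho'\le C\max(|\xi|,|\zeta|)\rho$. An example is the distance $|N(1)-N'(1)|+\int_0^1|N(t)-N'(t)|\,dt$ between counting paths.

## 5. Limits of Wasserstein Training for Model Estimation

We now return to the objective (1). The following result applies to every approximate minimizer, so it does not depend on how ties are broken.

**Theorem 3.** *(a) Let $p=p_n$, and let $\tilde P_n$ be any sequence of $W_{[p]}$-fits. Then*
$$\sup_{P\in\mathcal C}\mathbb E\,W_{[p]}(\tilde P_n,P)\to0\quad\text{if and only if}\quad\log p=o(\log n).$$
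*If the condition fails, the risk does not tend to zero even at the single law whose intensity is constant over the day, at a level uniform on $[0,B]$.*

*(b) Every sequence of $W_{\rm ct}$-fits satisfies*
$$\sup_{P\in\mathcal C}\mathbb E\,W_{\rm ct}(\tilde P_n,P)=\exp\Big\{-\big(\sqrt2+o(1)\big)\sqrt{\log n\,\log\log n}\Big\}.$$

The proof is in Appendix EC.3. For example, with $p=\lceil n^{0.1}\rceil$, the estimator (3) has error $O(n^{-0.225})$, while exact Wasserstein training is not consistent.

The two failures have a common cause: a new busy day resembles none of the recorded days. At a fine resolution, an empty day is closer to the data than a new busy day is. In continuous time, a busy day moves closer to the data when its epochs are pulled toward the centers of the arrival peaks. The DSPP class is rich enough to make either change while leaving the law of quieter days intact, apart from added empty days in the first case. The Wasserstein objective rewards both changes.

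**Remark 3.** The density assumption of Zheng et al. (2020) does not prevent the failure in (a). Let $V_1,\dots,V_p$ be independent and uniform on $[0,B]$, and use intensity $(1-\tau)V_1+\tau V_i$ on interval $i$. The rate vector is uniform on a parallelepiped, so it satisfies their assumption. For fixed $n$ and $p$, let $\tau\downarrow0$. Fatou's lemma shows that the worst-case risk over these laws is at least the risk at the law in (a).

**Remark 4.** Theorem 3 concerns the exact Wasserstein distance. A finite neural discriminator defines a different objective. The theorem does not contradict the fixed-$p$ bound or the experiments of Zheng et al. (2020).

## 6. Conclusion

The Poisson layer makes the law of an arrival process learnable at a polynomial rate, and one trained simulator is minimax across time resolutions and fixed load factors. This gain depends on the discriminator. It is attained with the cosine class (2) and lost with the class of all Lipschitz functions.

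The results have two limitations. They are asymptotic for fixed $B$, and the constants grow at least exponentially with $B$, so they do not give practical sample sizes for high-volume systems. We also give no efficient algorithm for (3). Whether the rate in Theorem 2 is attainable in polynomial time is left open.

# Appendix

## EC.1. Proof of the Upper Bounds in Theorems 1 and 2

We treat each daily total separately and compare two bounds on its error. For $x\in\mathbb N^p$, write $|x|=\sum_i x_i$, $x!=\prod_i x_i!$ and $z^x=\prod_i z_i^{x_i}$. The number of vectors with $|x|=k$ is at most $(p+k)^k/k!$. Let $\mathbb D=\{1,2,4,\dots\}$, and define
$$e_{p,k}(P,Q)=\sum_{|x|=k}\big|P^{[p]}(x)-Q^{[p]}(x)\big|.$$

### EC.1.1. Decomposition of Error

Let $\xi^{(p)}$ be obtained by moving every epoch to the midpoint of its interval at resolution $p$. For arbitrary laws $P,Q$ and $m\in\mathbb D$,
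$$W_{\rm ct}(P,Q)\le\sum_{p\in\mathbb D,\ p\le m}\frac{\|P^{[p]}-Q^{[p]}\|_1}{2p}+\int\rho(\xi,\xi^{(m)})\,d(P+Q).\tag{5}$$
Indeed, a 1-Lipschitz function $f$ can be shifted so that $|f|\le1/2$. Write $f(\xi^{(m)})$ as $f(\xi^{(1)})$ plus the increments $f(\xi^{(p)})-f(\xi^{(p/2)})$. The term at resolution $p$ is a function of $\mathbf X_p(\xi)$ bounded by $1/(2p)$. Kantorovich–Rubinstein duality gives (5). The integral in (5) is at most $1/m$.

**Lemma 1.** *For $P,Q\in\mathcal C$,*
$$W_{[p]}(P_c,Q_c)\le\sum_{k\ge0}(1+3c)^ke_{p,k}(P,Q),\qquad 
W_{\rm ct}(P_c,Q_c)\le\sum_{p\in\mathbb D}\frac1p\sum_{k\ge0}(1+3c)^ke_{p,k}(P,Q).$$
*For $c=1$, these bounds hold for arbitrary laws with finite mean size.*

*Proof.* Let $\mathbf\Lambda$ be the vector of integrated rates. The generating function $G(z)=\mathbb E\,e^{\langle\mathbf\Lambda,z-\mathbf1\rangle}$ of $P^{[p]}$ is entire, and that of $P_c^{[p]}$ is $G((1-c)\mathbf1+cz)$.

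The norm $\|\sum_y u_yz^y\|=\sum_y2^{|y|}|u_y|$ is submultiplicative, and $\|1-c+cz_i\|\le1+3c$. Hence
$$\sum_y2^{|y|}\big|P_c^{[p]}(y)-Q_c^{[p]}(y)\big|\le\sum_k(1+3c)^ke_{p,k}(P,Q).\tag{6}$$
For $c=1$, (6) is immediate for all laws.

A 1-Lipschitz function on $\mathbb N^p$ that vanishes at zero is bounded by $|y|\le2^{|y|}$. This proves the first claim. The second follows from (5) as $m\to\infty$. ∎

For the metrics in Remark 2, normalize $f(\emptyset)=0$. The terms in the telescoping sum then gain a factor $C|\xi|$, which the weight in (6) absorbs.

### EC.1.2. Discriminative Power of the Discriminator

The first of the two bounds below is where the Poisson layer improves the rate.

**Lemma 2.** *If $P,Q\in\mathcal C$ and $\delta=d_{\mathcal F}(P,Q)$, then*
$$e_{p,k}(P,Q)\le C^{k+1}\min\Big\{\frac{p^{1/4}\delta^{1/2}}{(k!)^{3/4}},\ \frac{(p+k)^{(k+1)/2}\,\delta}{k!}\Big\}.$$

*Proof.* Put $\Delta=P^{[p]}-Q^{[p]}$ and $H(z)=\sum_{|x|=k}\Delta(x)z^x$. Let $F$ be the maximum of $|H|$ on the unit polydisc. It is attained on the torus, so (2) gives
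$$F\le\delta\sqrt{(8B)^kp/k!}.$$

Let $\pi,\pi'$ be the laws of the integrated rates under $P,Q$. Both are supported on $[0,B/p]^p$. Since $H$ is homogeneous of degree $k$,
$$\sum_{|x|=k}x!\,\Delta(x)^2=\int e^{-|\mathbf\Lambda|}H(\mathbf\Lambda)\,(\pi-\pi')(d\mathbf\Lambda)\le2(B/p)^kF.$$
Also, $\sum_{|x|=k}1/x!=p^k/k!$. Cauchy–Schwarz now gives $e_{p,k}^2\le2B^kF/k!$, which proves the first bound.

Parseval's identity on the torus gives $\sum_{|x|=k}\Delta(x)^2\le F^2$. Thus $e_{p,k}\le F\sqrt{(p+k)^k/k!}$, which proves the second. ∎

### EC.1.3. Statistical Error

**Lemma 3.** *For every $P\in\mathcal C$, $\mathbb E\,d_{\mathcal F}(\hat P_n,P)\le21/\sqrt n$.*

*Proof.* We bound the supremum over $k$ by a sum. The term $k=0$ contributes at most $1/\sqrt n$.

Fix $k\ge1$, and let $n_k$ be the number of days of size $k$. By symmetrization, the contribution of $k$ is at most $(2/n)\sqrt{k!/(8B)^k}\,\mathbb EY_k$, where
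$$Y_k=\sup_{p,\mathbf t,b}\ p^{-1/2}\sum_{i:|\xi_i|=k}\epsilon_i\cos\big(\langle\mathbf t,\mathbf X_p(\xi_i)\rangle+b\big)$$
and the $\epsilon_i$ are independent random signs.

Condition on the data. Let $j(i,l)$ be the interval containing the $l$-th epoch of day $i$. The cosine can be written as $\operatorname{Re}\prod_{l=1}^kz^{(l)}_{j(i,l)}$, for vectors $z^{(1)},\dots,z^{(k)}$ with entries in the unit disc.

Allow all $pk$ entries to vary separately in the square with vertices $\pm\sqrt2,\pm\sqrt2\,\mathrm i$, which contains the disc. The sum is real-affine in each entry, so its maximum occurs at vertices. For each $p$, it is therefore at most $2^{k/2}$ times the maximum of $4^{pk}$ sums $\sum_i\epsilon_iu_i$ with $|u_i|\le1$.

Hoeffding's inequality gives, for $v\ge0$,
$$\Pr\Big(Y_k>2^{k/2}\sqrt{n_k}\,(2\sqrt k+v)\ \Big|\ \text{data}\Big)\le\sum_{p\ge1}4^{pk}e^{-p(2k+v^2/2)}\le2e^{-v^2/2}.$$
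Integrating and using (4), we get $\mathbb EY_k\le5\cdot2^{k/2}\sqrt{knB^k/k!}$. The contribution of $k$ is at most $10\sqrt k\,2^{-k}/\sqrt n$, and these terms sum to at most $20/\sqrt n$. ∎

### EC.1.4. Summarizing and Balancing

By (3) and the triangle inequality, $d_{\mathcal F}(P_n^*,P)\le2d_{\mathcal F}(\hat P_n,P)+n^{-1/2}$. Lemmas 2 and 3 and Jensen's inequality give
$$\mathbb E\,e_{p,k}(P_n^*,P)\le C^{k+1}\min\Big\{\frac{(p/n)^{1/4}}{(k!)^{3/4}},\ \frac{(p+k)^{(k+1)/2}}{k!\sqrt n}\Big\}.\tag{7}$$
We insert (7) into Lemma 1, absorbing $(1+3c)^k$ into $C^{k+1}$.

*Interval counts.* Summing the first bound in (7) gives $C(p/n)^{1/4}$. The error is also at most $2cB$. This proves the upper bounds in Theorem 1(a) and in the case $a=\infty$.

For $2<a<\infty$, put $\kappa_0=1/(2a-1)$ and $k_0=\lfloor\kappa_0L/\log L\rfloor$. Then
$$k_0!=n^{\kappa_0+o(1)},\qquad p^{k_0}=n^{a\kappa_0+o(1)},\qquad C^{k_0}=n^{o(1)}.$$
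For $k>k_0$, the first bound in (7) sums to at most $n^{-1/4-3\kappa_0/4+o(1)}$.

For $k\le k_0$ and large $n$, we have $p+k\le2p$, and $(2p)^{(k+1)/2}/k!$ is increasing in $k$. The second bound therefore sums to at most $n^{-1/2+(a/2-1)\kappa_0+o(1)}$. Both leading exponents equal $-\alpha(a)$. The case $a\le2$ follows by letting the exponent decrease to 2, because (7) is increasing in $p$.

*Continuous time.* For fixed $A\ge1$ and $\beta,\vartheta>0$,
$$\sum_{k\ge1}A^k\big(k!\,n^{\beta/k}\big)^{-\vartheta}\le\exp\big\{-(\vartheta\sqrt{2\beta}+o(1))S_n\big\}.\tag{8}$$
To prove this, bound the sum by its largest term with $A$ replaced by $2A$. If $k\le\sqrt L/\log L$, then $L/k\gg S_n$, while $(2A)^k(k!)^{-\vartheta}$ is bounded. For larger $k$, the negative logarithm of the term is at least
$$\vartheta\big[(1/2-o(1))k\log L+\beta L/k\big].$$
The arithmetic–geometric mean inequality gives (8).

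Fix $\beta<1/2$. By the second bound in (7), the pairs $(p,k)$ with $(p+k)^{k+1}\le n^\beta$ contribute $O(n^{(\beta-1)/2})$. This is smaller than $n^{-1/4}$ by a power of $n$.

Every other pair has $p>n^{\beta/(k+1)}/(k+1)$. For these, use the first bound and sum $p^{-3/4}$ over dyadic $p$. Their contribution is at most
$$n^{-1/4}\sum_{k\ge0}C^{k+1}\big((k+1)!\,n^{\beta/(k+1)}\big)^{-3/4}.$$
Apply (8) and let $\beta\uparrow1/2$. This proves the upper bound in Theorem 2. ∎

## EC.2. Proof of the Lower Bounds in Theorems 1 and 2

Apart from the parametric bound, all cases follow from one proposition.

**Proposition 1.** *Let $k\ge2$ and $p\ge k+1$. Let $m$ be the largest element of $\mathbb D$ with $(k+1)m\le p$, and let $r\in\mathbb D$ satisfy $r\le m^{k-1}$. Suppose that for some integer $K\ge0$,*
$$\frac{nB^K}{K!\,r}+\binom{p+K-1}{p}\log(n+1)\le2rp,\tag{9}$$
*where the binomial coefficient is zero for $K=0$. Then*
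$$R_{n,p}\ge(Ck)^{-k}r^{-1/2},\qquad R_n^{\rm ct}\ge(Ck)^{-k}r^{-1/2}p^{-1}.$$
*The first bound also holds in total variation.*

The next three subsections prove the proposition.

### EC.2.1. Construction of the Prior

Take $k+1$ disjoint blocks of $m$ consecutive intervals. Factor $r=m_1\cdots m_{k-1}$, with $m_l\in\mathbb D$ and $m_l\le m$. Divide block $l<k$ into $m_l$ equal cells. The cells of blocks $k$ and $k+1$ are single intervals.

Let $M_l$ be the Sylvester–Hadamard matrix of order $m_l$ with every $-1$ replaced by $0$. Subtracting half of its first row from each other row gives $|\det M_l|=2^{1-m_l}m_l^{m_l/2}$. The matrix $M=M_1\otimes\cdots\otimes M_{k-1}$ therefore satisfies
$$|\det M|^{1/r}\ge2^{1-k}\sqrt r.\tag{10}$$

Let $U$ be an $r\times m$ array of independent uniform variables on $[0,1]$, with rows indexed by $i=(i_1,\dots,i_{k-1})$. On cell $j$ of block $l$, set
$$\lambda_i=\begin{cases}B\,M_l(i_l,j),&l<k,\\ B\,U_{ij},&l=k,\\ B\,(1-U_{ij}),&l=k+1.\end{cases}$$
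Set $\lambda_i=0$ outside the blocks. The last block makes $\int\lambda_i$ independent of $U$. With $\Pi=\mathrm{Poi}(B)$, the data are drawn from
$$P_U=\frac12\Pi+\frac1{2r}\sum_i\mathrm{Poi}(\lambda_i)\in\mathcal C.$$

For $J=(j_1,\dots,j_k)$, let $E_J$ be the event that there is one arrival in cell $j_l$ of each block $l\le k$, and no other arrival. There are $N=rm$ such events, and they are disjoint. The product of the $k$ cell lengths is $v=(m/p)^k/N$. Put $\theta_J=(P_U)_c(E_J)$. Then
$$\theta_J=\frac12\Pi_c(E_J)+\frac{(cB)^kv}{2r}\sum_ie^{-c\int\lambda_i}\,M\big(i,(j_1,\dots,j_{k-1})\big)\,U_{ij_k}.$$
Thus $\theta\in\mathbb R^N$ is an invertible affine image of $U$. By (10), its differential entropy $h(\theta)$ satisfies
$$e^{h(\theta)/N}\ge e^{-cB}(cB/2)^k\,v\,r^{-1/2}.\tag{11}$$

### EC.2.2. Information in the Data

For day $d$, let $Z_d=\mathbf X_p(\xi_d)$ if $|\xi_d|\ge K$, and let $Z_d=*$ otherwise. Let $V$ be the histogram of the count vectors with total below $K$. The likelihood relative to $\Pi^{\otimes n}$ depends only on $(Z_1,\dots,Z_n,V)$, so this statistic is sufficient.

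The $Z_d$ are independent given $U$. The histogram has $\binom{p+K-1}{p}$ entries, each in $\{0,\dots,n\}$. Hence the mutual information satisfies
$$I:=I(U;\xi_1,\dots,\xi_n)\le nI(U;Z_1)+\binom{p+K-1}{p}\log(n+1).$$

The $\lambda_i$ are independent, and $0\le\mathrm{Poi}(\lambda_i)(E)\le e^B\Pi(E)$ for every event $E$. Therefore
$$\operatorname{Var}P_U(E)\le\frac{e^{2B}\Pi(E)^2}{16r},\qquad\mathbb EP_U(E)\ge\frac{\Pi(E)}2.$$
Bounding relative entropy by the chi-square divergence gives
$$I(U;Z_1)\le\sum_z\frac{\operatorname{Var}P_U(Z_1=z)}{\mathbb EP_U(Z_1=z)}.$$
The values $z\ne*$ contribute at most $e^{2B}\Pi(|\xi|\ge K)/(8r)$. The value $*$ occurs only if $K\ge1$. Its denominator is at least $e^{-B}$, and its numerator equals $\operatorname{Var}P_U(|\xi|\ge K)$.

By (4), $I(U;Z_1)\le e^{3B}B^K/(K!\,r)$. Condition (9) and $p<2(k+1)m$ now give
$$I/N\le4(k+1)e^{3B}.\tag{12}$$

### EC.2.3. From Information to Wasserstein Error

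We use Shannon's rate–distortion argument (Cover and Thomas 2006). A random vector in $\mathbb R^N$ with expected $\ell_1$ norm $D$ has entropy at most $N\log(2eD/N)$. Every estimator $\hat\theta$ satisfies $h(\theta-\hat\theta)\ge h(\theta)-I$. By (11) and (12),
$$\mathbb E\|\hat\theta-\theta\|_1\ge\frac N{2e}e^{(h(\theta)-I)/N}\ge(Ck)^{-k}r^{-1/2}.\tag{13}$$

Given an estimator $\tilde P$, first take $\hat\theta_J=\tilde P(E_J)$. The events $E_J$ are disjoint and depend only on the counts. The total variation error is therefore at least $\|\hat\theta-\theta\|_1/2$. This proves the bound on $R_{n,p}$.

For continuous time, let $\phi_J(\xi)$ be the $\rho$-distance from $\xi$ to the complement of $E_J$. These functions are 1-Lipschitz, and at most one is nonzero at any record. Every sum $\sum_J\pm\phi_J$ is thus 2-Lipschitz.

Given $E_J$, the epochs are independent and uniform in their cells, whatever the value of $U$. Hence $\int\phi_J\,d(P_U)_c=\tau_J\theta_J$ for a deterministic $\tau_J$. With conditional probability $2^{-k}$, every epoch lies in the middle half of its cell. In that case $\phi_J\ge1/(4kp)$, so $\tau_J\ge2^{-k}/(4kp)$.

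Taking $\hat\theta_J=\tau_J^{-1}\int\phi_J\,d\tilde P$ gives
$$W_{\rm ct}\big(\tilde P,(P_U)_c\big)\ge\frac{2^{-k}}{8kp}\|\hat\theta-\theta\|_1.$$
Together with (13), this proves Proposition 1. ∎

### EC.2.4. Choice of Parameters

In each case, $n$ is taken sufficiently large.

*The cases $p\ge n^\gamma$ and $a=\infty$.* Take $K=0$ and $k=1+\lceil L/\log p\rceil$. Let $r$ be the smallest element of $\mathbb D$ with $r\ge\sqrt{n/p}$, so that (9) holds. We have $m\ge p/(2k+2)\ge p^{3/4}$, and hence $m^{k-1}\ge n^{3/4}\ge r$. Proposition 1 gives
$$R_{n,p}\ge(Ck)^{-k}\min\{1,(p/n)^{1/4}\}.$$
If $p\ge n^\gamma$, then $k\le2+1/\gamma$. If $a=\infty$, then $(Ck)^k=n^{o(1)}$.

*The case $2<a<\infty$.* Fix $\kappa>\kappa_0=1/(2a-1)$. Take
$$K=\lfloor\kappa_0L/\log L\rfloor,\qquad k=\lfloor\kappa L/\log L\rfloor,\qquad r=m^{k-1}=n^{(a-1)\kappa+o(1)}.$$
The two terms on the left of (9) are at most $n^{1-\kappa_0-(a-1)\kappa+o(1)}$ and $n^{(a-1)\kappa_0+o(1)}$. Both are $o(r)$, because $1-\kappa_0=2(a-1)\kappa_0$. Thus $R_{n,p}\ge n^{-(a+1)\kappa/2-o(1)}$. Let $\kappa\downarrow\kappa_0$.

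*The case $a\le2$.* Compare the constant intensities $B$ and $B(1-n^{-1/2})$. The relative entropy between the two samples is bounded. At load $c$, the probabilities of an empty day differ by order $n^{-1/2}$. Le Cam's two-point bound gives a risk of at least $n^{-1/2}/C$. This completes the proof of Theorem 1.

*Continuous time.* Take $K=k=\lceil\sqrt{L/\log L}\rceil$. Let $m$ be the smallest element of $\mathbb D$ with $m^{2k-1}\ge nB^k/k!$. Set $p=(k+1)m$ and $r=m^{k-1}$. Then $\log m$ and $\log k!$ both equal $(1/2+o(1))S_n$, and $k=o(S_n)$.

The first term in (9) is at most $m^k$. The second is at most $(Cm)^{k-1}\log(n+1)\le m^k$. So (9) holds. Since $m^{2k-1}\le n(4B)^k/k!$, Proposition 1 gives
$$R_n^{\rm ct}\ge\frac{C^{-k}}{k!}\,(m^{2k-1})^{-1/4}m^{-3/4}\ge C^{-k}n^{-1/4}(k!\,m)^{-3/4}=n^{-1/4}e^{-(3/4+o(1))S_n}.$$
This completes the proof of Theorem 2. ∎

## EC.3. Proof of Theorem 3

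For either distance, every fit and every $Q\in\mathcal C$ satisfy
$$W(P,\hat P_n)-W(Q,\hat P_n)-n^{-1/2}\le W(\tilde P_n,P)\le2W(P,\hat P_n)+n^{-1/2}.\tag{14}$$
Both inequalities follow from (1) and the triangle inequality.

### EC.3.1. Upper Bounds

On a set of $D$ atoms with total probability $w$, the expected $\ell_1$ error of an empirical law is at most $\min\{2w,\sqrt{Dw/n}\}$. By (4),
$$\mathbb E\,e_{p,k}(\hat P_n,P)\le\frac{C^{k+1}}{k!}\min\{1,(p+k)^{k/2}n^{-1/2}\}.$$
If $\log p=o(L)$, Lemma 1, dominated convergence and (14) give uniform consistency.

In continuous time, fix $\beta<1$. The pairs with $(p+k)^k\le n^\beta$ contribute $O(n^{(\beta-1)/2})$ in Lemma 1. The others have $k\ge1$ and $p>n^{\beta/k}/(k+1)$, so they contribute at most $\sum_{k\ge1}C^k(k!\,n^{\beta/k})^{-1}$. Apply (8) and let $\beta\uparrow1$ to obtain the upper bound in (b).

### EC.3.2. Perturbations That Act Only on Busy Days

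For a probability density $f$ on $[0,1]$, let $f^{\otimes l}$ denote the law of a record of $l$ independent epochs with density $f$. Then $e^z\mathrm{Poi}(zf)=\sum_lz^lf^{\otimes l}/l!$. Taking a $k$-th finite difference with step $h>0$ gives, for $u\ge0$,
$$\sum_{j=0}^k(-1)^{k-j}\binom kje^{u+jh}\,\mathrm{Poi}\big((u+jh)f\big)=\sum_{l\ge k}\nu_l(u)f^{\otimes l},\tag{15}$$
where $\sum_l\nu_l(u)t^l=e^{ut}(e^{ht}-1)^k$. All the coefficients $\nu_l(u)$ are nonnegative. The signed Poisson mixture on the left is therefore a positive measure carried by days with at least $k$ arrivals. Since $e^h-1\le he^h$,
$$\nu_k(0)=h^k,\qquad\sum_{l>k}\nu_l(0)\le h^k(e^{kh}-1).\tag{16}$$

### EC.3.3. Inconsistency for Interval Counts

Pass to a subsequence on which $p\ge n^\gamma$ for some $\gamma>0$. Let $P=B^{-1}\int_0^B\mathrm{Poi}(z)\,dz$. Put $K=\lceil1/\gamma\rceil$, $k=2K+1$ and $h=B/(k+1)$.

Take $f\equiv1$ in (15), integrate over $u\in[0,h]$, and multiply by $2^{-k}e^{-B}/B$. The result is a positive measure $\Sigma$ on $\{|\xi|\ge k\}$, whose mass $q>0$ does not depend on $n$. It is also a signed mixture of the laws $\mathrm{Poi}(z)$, with mixing density bounded by $1/B$ in absolute value. Hence $\Sigma\le P$, and
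$$Q=P-\Sigma+q\,\mathrm{Poi}(0)\in\mathcal C.$$

Given the data, let $(x,y)$ be an optimal coupling of $P^{[p]}$ and $\hat P_n^{[p]}$. Mark the pair with probability $\Sigma^{[p]}(x)/P^{[p]}(x)$. The marking event $\mathcal A$ has probability $q$. Replacing $x$ by zero on $\mathcal A$ gives a coupling of $Q^{[p]}$ and $\hat P_n^{[p]}$. Consequently,
$$\mathbb E\big[W_{[p]}(P,\hat P_n)-W_{[p]}(Q,\hat P_n)\big]\ge\mathbb E\big[(\|x-y\|_2-\|y\|_2)\mathbb 1_{\mathcal A}\big].\tag{17}$$

The vector $x$ is independent of the data, and the unconditional law of $y$ is $P^{[p]}$. Let $\mathcal G$ be the event that $x,y\in\{0,1\}^p$ and that $x$ shares at most $K$ occupied intervals with each observed day. A union bound gives
$$\Pr(\mathcal G^c)\le\frac{B^2}p+n\binom p{K+1}\Big(\frac Bp\Big)^{2K+2}\to0.$$

On $\mathcal A\cap\mathcal G$ we have $\|x-y\|_2^2\ge k+\|y\|_2^2-2K=\|y\|_2^2+1$. The integrand in (17) is then at least $1/(1+2\|y\|_2)$. Markov's inequality gives $\Pr(\|y\|_2>2B/q)\le q/2$.

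On $\mathcal G^c$ the integrand is at least $-|x|$. This contributes $o(1)$, because $\mathbb E|x|^2\le B+B^2$. The right side of (17) is therefore at least
$$\frac{q/2}{1+4B/q}-o(1).$$
By (14), this proves (a). ∎

### EC.3.4. Lower Bound in Continuous Time

*Step 1: the two laws.* Choose an absolute constant $A\ge1$ such that
$$e^{-1/32}+2e^{1/4}\sum_{j\ge1}e^{-Aj/2}\le e^{-1/64}.\tag{18}$$
Put $\eta=1/(1000A)$, $z_0=\min\{\eta B,1/100\}$ and $k=\lceil\sqrt{2L/\log L}\rceil$. For $z\in[z_0/4,z_0]$, let $h=z/k$ and
$$w(z)=\sum_{j=0}^k2^{-k}\binom kje^{-jh}\frac{(jh)^k}{k!}.$$
This function is continuous, and $w(z_0)\ge2^kw(z_0/4)$. Also, $2^{-k}e^{-z}z^k\le k!\,w(z)\le1$. For large $n$, we can therefore choose $z$ and $m\in\mathbb D$ so that $w=w(z)$ satisfies
$$n\,w\,k!=k\,m^k.\tag{19}$$
Then $m\asymp n^{1/k}$, $k^2\le m=n^{o(1)}$, and $nw=n^{1-o(1)}$.

Around the midpoint of each of the $m$ intervals, place a *peak*, meaning an interval of half-width $\omega=\eta/m$. Let $f$ be the uniform density on the union of the peaks. Let $T$ move each point halfway to the center of its peak, and let $g$ be the density of $Ts$ for $s\sim f$. Both densities are at most $1/\eta$.

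With $\epsilon=2^{-k-1}e^{-z}$, define
$$P=\sum_{j=0}^k2^{-k-1}\binom kj\big[\mathrm{Poi}(jhf)+\mathrm{Poi}(jhg)\big],\qquad\Sigma=\epsilon\sum_{l\ge k}\nu_l(0)f^{\otimes l}.$$
Let $Q=P-\Sigma+T_\#\Sigma$, where $T$ acts on every epoch of a record. By (15) and $z\le\eta B$, we have $\Sigma\le P$ and $P,Q\in\mathcal C$.

For fixed data, let $\Gamma$ be an optimal coupling of $P$ and $\hat P_n$, with conditional kernel $\Gamma(d\zeta\mid\xi)$. Apply $T$ to the part $\Sigma$ of its first marginal. Since $\rho(\xi,T\xi)\le\omega/2$, (16) gives
$$W_{\rm ct}(Q,\hat P_n)-W_{\rm ct}(P,\hat P_n)\le\epsilon h^k\Big[D+\frac\omega2(e^z-1)\Big],\tag{20}$$
where
$$D=\iint\big[\rho(T\xi,\zeta)-\rho(\xi,\zeta)\big]\,\Gamma(d\zeta\mid\xi)\,f^{\otimes k}(d\xi)\le\frac\omega2.$$
We will bound $D$ by a function of the data alone that has negative mean.

*Step 2: the coupling moves size-$k$ days only a short distance.* The probability of size $k$ is $w$, and the conditional law is $P'=(f^{\otimes k}+g^{\otimes k})/2$. Let $n_k=n\hat w$ be the number of observed days of this size, and let $\hat P'$ be their empirical law.

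By Chebyshev's inequality, the event $\Omega=\{|\hat w/w-1|\le n^{-1/4}\}$ has probability tending to one. In Steps 2 and 3, we condition on a value of $n_k$ for which $\Omega$ holds. The size-$k$ days are then independent with law $P'$, and (19) gives $km^k/2\le n_kk!\le2km^k$.

Let $b=\Gamma(|\xi|\ne k,\ |\zeta|=k)$. The part of $\Gamma$ on which either record has size $k$ has mass $w+b$ and cost $\int_{|\xi|=k}\rho\,d\Gamma+b$. We can recouple this part by assigning mass $\min(w,\hat w)$ to an optimal coupling of $P'$ and $\hat P'$, and coupling the rest at cost at most one. Optimality of $\Gamma$ implies
$$\int_{|\xi|=k}\rho\,d\Gamma\le w\,W_{\rm ct}(P',\hat P')+(w-\hat w)_+.$$
Since $wf^{\otimes k}/2\le P$, it follows that
$$\iint\rho(\xi,\zeta)\,\Gamma(d\zeta\mid\xi)\,f^{\otimes k}(d\xi)\le\bar\rho:=2W_{\rm ct}(P',\hat P')+2n^{-1/4}.\tag{21}$$

For $p\le m$, the multinomial bound of EC.3.1 gives
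$$\mathbb E\|P'^{[p]}-\hat P'^{[p]}\|_1\le\sqrt{\frac2k}\Big(\frac{p+k}m\Big)^{k/2}\le\sqrt{\frac2k}\;\frac{4(p^2+k^2)}{m^2},$$
where we used $k\ge4$ and $k^2\le m$. Every epoch is within $\omega$ of a midpoint at resolution $m$. Hence (5) gives $\mathbb EW_{\rm ct}(P',\hat P')\le2\omega+12/(m\sqrt k)$. For large $n$,
$$\mathbb E\bar\rho\le5\omega.\tag{22}$$

*Step 3: contraction helps against all nearby observed days.* For $s,t$ in the peaks, define
$$\Phi(s,t)=\frac{|Ts-t|-|s-t|}{2\omega}-Am|s-t|.$$
The first term lies in $[-1/4,1/4]$. Let $s\sim f$, and independently let $t\sim f$ or $t\sim g$. They share a peak with probability $1/m$. Given that they do, the means of $|s-t|$ and $|Ts-t|$ are:

- $2\omega/3$ and $13\omega/24$, when $t\sim f$;
- $13\omega/24$ and $\omega/3$, when $t\sim g$.

In both cases, the first term of $\Phi$ has conditional mean at most $-1/16$. Hoeffding's lemma bounds the conditional mean of $e^\Phi$ by $e^{-1/16+1/32}=e^{-1/32}$.

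The two peaks are $j\ge1$ positions apart with probability at most $2/m$, and then $m|s-t|\ge j/2$. By (18), $\mathbb Ee^{\Phi(s,t)}\le e^{-1/64}/m$.

For $\xi=\{s_1,\dots,s_k\}$, let $G(\xi)$ be the maximum of $k^{-1}\sum_i\Phi(s_i,t_{\sigma(i)})$ over all observed days $\{t_1,\dots,t_k\}$ of size $k$ and all permutations $\sigma$. Bounding the maximum of the exponentials by their sum gives
$$\mathbb E\int e^{kG}\,df^{\otimes k}\le n_k\,k!\,m^{-k}e^{-k/64}\le2ke^{-k/64}.$$
By Jensen's inequality,
$$\mathbb E\int G\,df^{\otimes k}\le-\frac1{64}+\frac{\log(2k)}k.\tag{23}$$

Every observed day $\zeta$ satisfies
$$\frac{\rho(T\xi,\zeta)-\rho(\xi,\zeta)}{2\omega}\le G(\xi)+Am\,\rho(\xi,\zeta).\tag{24}$$
If $|\zeta|=k$, this follows by using the optimal matching for $(\xi,\zeta)$ also for $(T\xi,\zeta)$. If $|\zeta|\ne k$, the left side is zero and $\rho(\xi,\zeta)=1$. The right side is then nonnegative, because $\Phi\ge-1/4-A(m-1/2)\ge-Am$.

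*Step 4: conclusion.* On $\Omega$, (21) and (24) give
$$D\le2\omega\Big(\int G\,df^{\otimes k}+Am\bar\rho\Big).$$
By (22) and (23), the conditional mean of the right side is at most $2\omega(-1/64+1/200+o(1))$. Off $\Omega$, we use $D\le\omega/2$. Since $(e^z-1)/2<0.0051$, (20) yields, for large $n$,
$$\mathbb E\big[W_{\rm ct}(P,\hat P_n)-W_{\rm ct}(Q,\hat P_n)\big]\ge\frac{\epsilon h^k\omega}{100}\ge(Ck)^{-k}n^{-1/k}=e^{-(\sqrt2+o(1))S_n}.$$
This dominates $n^{-1/2}$, so (14) proves the lower bound in (b). ∎
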